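# Minimax Estimation of Location Vectors When the Dispersion Matrix Has Several Unknown Variance Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $z$ be a scale mixture of normals in dimension $p\ge3$, with the mixing variable and its reciprocal integrable. Its dispersion matrix is $\sum_i\sigma_iA_i$, where the $A_i$ are known and each unknown $\sigma_i$ has an independent chi-square estimator. Estimators that improve on $z$ under quadratic loss are known when the dispersion is a multiple of a fixed matrix and the multiplier is estimated by a linear combination of chi-squares with known coefficients. This paper removes both restrictions.

For nonnegative definite $A_i$, explicit estimators dominate $z$ even with one degree of freedom per component. For general $A_i$, with $\sigma$ in a polyhedral cone, a rank condition is necessary for $z$ to be inadmissible. It is also sufficient if there are at most two components, or if each has at least nine degrees of freedom.

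## 1. Introduction

Berger (1975) gave minimax estimators of the location of a normal scale mixture with known dispersion matrix. The note on which this paper builds, cited below as *the Note*, extends them to a dispersion matrix $\tau^2\Sigma_0$ with $\tau^2$ unknown. Its Theorem 2.1 uses an independent statistic $w$ with $w/\tau^2\sim c_1\chi^2_{n_1}+c_2\chi^2_{n_2}$, and its shrinkage bound depends on $c_1$ and $c_2$. In a mixed model, however, these coefficients involve ratios of unknown variance components, and the dispersion matrix need not be known up to one factor.

The model considered here is

$$z=\theta+\Sigma(\sigma)^{1/2}\varepsilon,\qquad \Sigma(\sigma)=\sum_{i=1}^k\sigma_iA_i,\qquad n_is_i/\sigma_i\sim\chi^2_{n_i},\quad n_i\ge1. \tag{1.1}$$

The data are $z$ and $s=(s_1,\dots,s_k)$, and $\varepsilon,s_1,\dots,s_k$ are independent. The unknowns are $\theta\in\mathbb R^p$, $p\ge3$, and $\sigma\in\Gamma\subset(0,\infty)^k$. The $A_i$ are known symmetric matrices, and $\Sigma(\sigma)$ is positive definite on $\Gamma$. Until Section 3, $\varepsilon\mid v\sim N(0,vI)$, where $v$ has a known law with $Ev<\infty$ and $Ev^{-1}<\infty$. The loss is

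$$(\delta-\theta)'Q(\delta-\theta)/\operatorname{tr}\{Q\Sigma(\sigma)\},$$

with $Q$ known and positive definite. The estimator $z$ has constant risk and is minimax even when $\sigma$ is known. So an estimator is minimax exactly when its risk nowhere exceeds that of $z$. The setting of the Note corresponds to $k=2$ with $\Gamma$ a single ray.

Section 2 has three results.

- Theorem 2.1 gives the best constant for the Note's own estimators, allowing the coefficients to be unknown.
- Theorem 2.2 extends the Note's theorem, for smooth shrinkage functions, to arbitrary nonnegative definite $A_i$ and all degrees of freedom.
- Theorem 2.3 allows indefinite $A_i$, which arise from differences of mean squares. For two chi-squares it determines exactly when any estimator improves on $z$.

Theorem 2.1 is elementary. For a known law of $w/\tau^2$, results of its kind are not new; see Brandwein and Strawderman (1991) and Tan and Gleser (1992). The main results are Theorems 2.2 and 2.3. Section 3 treats other distributions, and Section 4 gives examples.

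The closest earlier work on dispersion of unknown shape concerns two special structures. Berger and Bock (1976) treat a normal vector with diagonal covariance and a chi-square for each variance. Berger, Bock, Brown, Casella and Gleser (1977) and Gleser (1986) assume a full Wishart matrix, and Fourdrinier, Strawderman and Wells (2003) give an elliptical version. I know of no earlier result for general $A_i$.

Building an estimator from a "seed" function by integration by parts is an idea of Gleser (1986). Here it is applied separately to each monomial of a matrix polynomial, so that all the monomials acquire the same scalar factor in expectation. Lemma 2.2 below is the argument of Strawderman (1974) and Berger (1975). The admissibility proof is a form of the method of Blyth (1951), used in two dimensions by James and Stein (1961).

## 2. Minimax Estimators

Replacing $z$ by $Q^{1/2}z$ and $A_i$ by $Q^{1/2}A_iQ^{1/2}$, we may take $Q=I$. All estimators are written in these coordinates. For $\delta=z-G$ put

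$$\Delta=E|z-\theta|^2-E|\delta-\theta|^2=2E(z-\theta)'G-E|G|^2. \tag{2.1}$$

Write $\Sigma=\Sigma(\sigma)$, $n=\min_i n_i$, and

$$\kappa=1/E|\varepsilon|^{-2}=(p-2)/Ev^{-1}.$$

The letters $c$ and $C$ denote positive constants that may change from line to line.

As in the Note, the shrinkage function $h:(0,\infty)\to(0,\infty)$ satisfies

$$h\text{ is nonincreasing},\qquad r(t)=th(t)\text{ is nondecreasing},\qquad r_1=\sup r<\infty. \tag{2.2}$$

Such an $h$ is locally Lipschitz, with $-h\le th'\le0$ almost everywhere. When the dispersion is known, Berger's bound is $r_1\le2\kappa$.

**Theorem 2.1.** *Let $\Sigma(\sigma)=\tau^2(\sigma)\Sigma_0$ on $\Gamma$, and let $h$ satisfy (2.2). Let $w$ be a real function of $s$ whose positive part $w_+$ has $0<Ew_+^2<\infty$ on $\Gamma$, and suppose that*

$$b_0=\sup_{\sigma\in\Gamma}\frac{Ew_+^2}{\tau^2Ew_+}<\infty.$$

*Put $\delta=z-h(|\Sigma_0^{-1}z|^2/w)\,\Sigma_0^{-1}z$ if $w>0$, and $\delta=z$ otherwise. Then $\delta$ is minimax if $r_1\le2\kappa/b_0$, and $\Delta>0$ everywhere if the inequality is strict. For constant $r$, the condition $r_1\le 2\kappa/b_0$ is also necessary for minimaxity.*

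In the Note's case with $c_1,c_2>0$,

$$b_0=c_1n_1+c_2n_2+2\,\frac{c_1^2n_1+c_2^2n_2}{c_1n_1+c_2n_2}.$$

This is smaller than the Note's constant $c_1n_1+c_2n_2+2\max(c_1,c_2)$ unless $c_1=c_2$. For $c_2<0$ the Note does not define the estimator on $\{w<0\}$, and the convention above completes the definition.

When the shape of $\Sigma$ is unknown, substituting $s$ for $\sigma$ biases the direction of shrinkage. The following operators correct this. Let $D_i=s_i\,\partial/\partial s_i$. For an integer $N$ and $\alpha\in\{0,\dots,N\}^k$, define

$$L_\alpha=\prod_{i=1}^k\left\{\prod_{l=0}^{\alpha_i-1}\frac{n_i}{n_i+2l}\ \prod_{l=\alpha_i}^{N-1}\Big(1+\frac{2D_i}{n_i+2l}\Big)\right\}. \tag{2.3}$$

Let $s^*$ have independent coordinates $s_i^*\sim\sigma_i\chi^2_{n_i+2N}/n_i$.

Suppose that the $A_i$ are nonnegative definite. Take $N=p-1$ and expand the determinant and the adjugate:

$$d(s)=\det\Sigma(s),\qquad d(s)\Sigma(s)^{-1}=\sum_{|\alpha|=p-1}s^\alpha K_\alpha .$$

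Let $w=\sum a_is_i$, with $a_i\ge0$ not all zero. For $z\ne0$ put

$$y=\Sigma(s)^{-1}z,\qquad \psi(s,z)=w\,h(w|y|^2),\qquad \phi(s,z)=\psi(s,z)/d(s).$$

The substitution estimator is $z-\psi y$. Its corrected form is

$$\delta=z-G,\qquad G=\sum_\alpha s^\alpha\,(L_\alpha\phi)(s,z)\,K_\alpha z. \tag{2.4}$$

For $k=1$ and $w=s_1$, this is the Note's estimator with $h$ multiplied by a constant. With expectations taken at fixed $z$, define

$$H_\sigma(z)=d(\sigma)E\phi(s^*,z),\qquad b=\sup_{\sigma\in\Gamma,\ z\ne0}\frac{E|G|^2}{r_1H_\sigma(z)}. \tag{2.5}$$

The number $b$ does not depend on the law of $v$, and it is unchanged when $h$ is multiplied by a constant.

**Theorem 2.2.** *Let the $A_i$ be nonnegative definite and let $h$ satisfy (2.2). Suppose that $x\mapsto\log r(e^x)$ is smooth, with bounded derivatives of each positive order. Then, for all $n_i\ge1$,*

$$0<b\le1+C/n,$$

*where $C$ depends only on the $A_i$ and those derivative bounds. The estimator (2.4) is minimax if*

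$$r_1\le 2\kappa/b, \tag{2.6}$$

*and then, for all $\theta$ and $\sigma$,*

$$\Delta\ge e^{-C/n}(2\kappa-br_1)\,E\psi(\sigma,z). \tag{2.7}$$

*For normal $z$ and constant $r$, condition (2.6) is also necessary for minimaxity.*

The smoothness condition holds for $h(t)=a/(t_0+t)$ with $t_0\ge0$. For $\varepsilon\sim N(0,I)$ and $r\equiv(p-2)/b$, inequality (2.7) gives

$$\Delta\ge e^{-2C/n}(p-2)^2E|\Sigma^{-1}z|^{-2}.$$

Without the factor $e^{-2C/n}$, the right side is the gain of $z-(p-2)\Sigma^{-1}z/|\Sigma^{-1}z|^2$, which requires $\Sigma$ to be known (Berger, 1976). Thus a fixed fraction of that gain is kept uniformly in $\theta$ and $\sigma$, and the fraction tends to one as $n\to\infty$.

For general $A_i$, let the parameter set have the form usual in mixed models:

$$\Gamma=\{U\gamma:\gamma\in(0,\infty)^\ell\}. \tag{2.8}$$

Here $U$ is a known nonnegative matrix with no zero row, and its columns are $u_1,\dots,u_\ell$. Consider the condition

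$$\operatorname{rank}\Sigma(\sigma)\ge3\quad\text{for every }\sigma\in\overline\Gamma\cap(0,\infty)^k. \tag{R}$$

Each $\Sigma(u_j)$ is nonnegative definite, so the rank of $\Sigma(U\gamma)$ depends only on the support of $\gamma\ge0$. Hence (R) can be checked at finitely many points.

**Theorem 2.3.** *Let $\Gamma$ be given by (2.8). If (R) fails, then $z$ is admissible among all estimators based on $(z,s)$. If (R) holds, there is a scale equivariant estimator with $\Delta>0$ everywhere in each of the following cases:*

*(i) $k\le2$;*

*(ii) $n_i\ge9$ for all $i$;*

*(iii) all $A_i$ are nonnegative definite;*

*(iv) $\Sigma(\sigma)$ is a multiple of a fixed matrix on $\Gamma$.*

The proofs need three lemmas. Call a positive smooth function $\phi$ on $(0,\infty)^k$ *regular* if $D^\beta\log\phi$ is bounded for every multi-index $\beta\ne0$. Then $|D^\beta\phi|\le C_\beta\phi$. Products and quotients of regular functions are regular.

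A finite sum $P=\sum c_\alpha s^\alpha$, with $c_\alpha>0$ and integer exponents, is regular. Indeed, the weights $\pi_\alpha=c_\alpha s^\alpha/P$ lie in $[0,1]$, and

$$D_i\log P=\sum_\alpha\alpha_i\pi_\alpha,\qquad D_i\pi_\alpha=\pi_\alpha(\alpha_i-D_i\log P).$$

Products of $k$-vectors are taken coordinatewise. We write $s=\sigma X$, where $X_i\sim\chi^2_{n_i}/n_i$, and $\langle x\rangle=\max(1,x_1,\dots,x_k)$.

**Lemma 2.1.** *Let $\phi$ be regular. Then*

$$|L_\alpha\phi-\phi|\le (C/n)\phi,\qquad E\phi(s^*)\ge e^{-C/n}\phi(\sigma), \tag{2.9}$$

*where $C$ depends only on $k$, $N$ and the bounds defining regularity. If $s^\alpha\phi(s)$ is bounded by a polynomial, then*

$$E[s^\alpha L_\alpha\phi(s)]=\sigma^\alpha E\phi(s^*)<\infty. \tag{2.10}$$

PROOF. The coefficients of $L_\alpha-1$, as a polynomial in the $D_i$, are $O(1/n)$. This gives the first inequality.

The function $t\mapsto\log\phi(\sigma e^t)$ has bounded gradient and Hessian. For $t_i=\log(s_i^*/\sigma_i)$, both $Et_i$ and $Et_i^2$ are $O(1/n_i)$. Taylor's formula and Jensen's inequality give the second inequality.

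For (2.10), integration by parts in $s_i$ gives

$$E\big[s_i^l(n_i+2l+2D_i)f\big]=(n_i/\sigma_i)\,E\big[s_i^{l+1}f\big].$$

Apply this for $l=\alpha_i,\dots,N-1$ and for each $i$. Every integrand that occurs is bounded by $Cs^{\alpha'}\phi$ for some $\alpha'\ge\alpha$, hence by a polynomial. So the integrals converge and the boundary terms vanish. The result is

$$E[s^\alpha L_\alpha\phi]=\sigma^\alpha E\Big[\phi(s)\prod_i\frac{(n_is_i/\sigma_i)^N}{n_i(n_i+2)\cdots(n_i+2N-2)}\Big].$$

The product is the density of $s^*$ relative to that of $s$. Q.E.D.

**Lemma 2.2.** *Let $h$ satisfy (2.2), let $B$ be nonsingular, and let $g(z)=h(|Bz|^2)Kz$ for a fixed matrix $K$. Suppose that $\operatorname{tr}(\Sigma\nabla g)\ge\mu h(|Bz|^2)$ almost everywhere, where $\mu\ge0$. Then*

$$E(z-\theta)'g(z)\ge\frac{\mu\kappa}{p-2}\,Eh(|Bz|^2).$$

*For $K=\Sigma^{-1}$ one may take $\mu=p-2$.*

PROOF. We have $|g|\le C/|z|$ and $\|\nabla g\|\le C/|z|^2$. By Anderson's (1955) inequality, the normal probability of a symmetric convex set does not decrease as the mean moves along a ray toward the origin. In particular $E_\theta|z|^{-2}\le E_0|z|^{-2}<\infty$. Stein's identity, applied given $v$, yields

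$$E(z-\theta)'g=E[v\operatorname{tr}(\Sigma\nabla g)]\ge\mu\,EJ(v),\qquad J(v)=vE[h(|Bz|^2)\mid v].$$

With $\varepsilon_0\sim N(0,I)$ and $v$ fixed,

$$J(v)=E\big[v\,h\big(v|B(\theta/\sqrt v+\Sigma^{1/2}\varepsilon_0)|^2\big)\big].$$

Now $vh(vt)$ is nondecreasing in $v$ and nonincreasing in $t$. By Anderson's inequality, $J$ is therefore nondecreasing. The covariance inequality gives

$$Eh(|Bz|^2)=E[v^{-1}J(v)]\le Ev^{-1}\,EJ(v),$$

which proves the first claim. If $K=\Sigma^{-1}$ and $t=|Bz|^2$, then $\operatorname{tr}(\Sigma\nabla g)=ph(t)+2th'(t)\ge(p-2)h(t)$. Q.E.D.

The next lemma supplies uniformity as $\Sigma(s)$ approaches a singular matrix. The boundedness of the $P_i$ in it is a form of the theorem on scaled projections of Stewart (1989) and Todd (1990).

**Lemma 2.3.** *Let the $A_i$ be nonnegative definite. Uniformly in $s$ and $z\ne0$:*

*(a) the matrices $P_i(s)=\Sigma(s)^{-1}s_iA_i$ are bounded, and $|s^\alpha K_\alpha z|\le C\,d(s)|y|$;*

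*(b) $d$ and $|y|^2$ are regular functions of $s$.*

PROOF. Split each $A_i$ into matrices of rank one. Then $\Sigma(s)=\sum_jt_jb_jb_j'$, where each $t_j$ is one of the $s_i$. For a set $J$ of $p-1$ indices, define the vector $f_J$ by $f_J'x=\det(b_J,x)$. Write $t^J=\prod_{j\in J}t_j$. The Cauchy–Binet formula, applied to $\Sigma(s)$ and to $\Sigma(s)+xx'$, gives

$$d(s)=\sum_{|I|=p}t^I\det(b_I)^2,\qquad d(s)\Sigma(s)^{-1}=\sum_{|J|=p-1}t^Jf_Jf_J'.$$

So $s^\alpha K_\alpha s_iA_i$ is a finite sum of terms $t^Jt_j\det(b_J,b_j)f_Jb_j'$. In a nonzero term, $t^Jt_j\le d(s)/\det(b_J,b_j)^2$. Hence

$$\|s^\alpha K_\alpha s_iA_i\|\le C\,d(s).$$

Summing over $\alpha$ bounds $P_i$. Summing over $i$ and using $z=\Sigma(s)y$ completes (a).

The polynomial $d$ has nonnegative coefficients, so it is regular. With $\hat y=y/|y|$,

$$D_j\log|y|^2=-2\hat y'P_j\hat y,\qquad D_j\hat y=-P_j\hat y+(\hat y'P_j\hat y)\hat y,\qquad D_jP_i=1_{\{i=j\}}P_i-P_jP_i.$$

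Thus every $D^\beta\log|y|^2$ with $\beta\ne0$ is a fixed polynomial in bounded quantities. Q.E.D.

PROOF OF THEOREM 2.1. Let $T=|\Sigma_0^{-1}z|^2$. Apply Lemma 2.2 given $w$, and use $h(T/w)T\le r_1w$. This gives

$$\Delta\ge E\Big[(2\kappa\tau^2-r_1w)\,w\,\frac{r(T/w)}{T};\ w>0\Big].$$

The first factor changes from positive to negative at $w_0=2\kappa\tau^2/r_1$, and $r(T/w)$ is nonincreasing in $w$. Replacing $r(T/w)$ by $r(T/w_0)$ cannot increase the integrand. Therefore

$$\Delta\ge E\Big[\frac{r(T/w_0)}T\Big]\big(2\kappa\tau^2Ew_+-r_1Ew_+^2\big),$$

which proves sufficiency and strictness.

If $r$ is constant and $\theta=0$, the independence of $|\varepsilon|$ and $\xi=\varepsilon/|\varepsilon|$ gives

$$\Delta=r_1\,E|\Sigma_0^{-1/2}\xi|^{-2}\,\Big(2Ew_+-\frac{r_1Ew_+^2}{\kappa\tau^2}\Big).$$

This is negative for some $\sigma$ when $r_1>2\kappa/b_0$. Q.E.D.

PROOF OF THEOREM 2.2. Put $T=|y|^2$, so that $\psi=r(wT)/T$. By Lemma 2.3(b) and the chain rule, $\psi$ and $\phi$ are regular in $s$, uniformly in $z$. From (2.9) and Lemma 2.3(a), $|G-\psi y|\le(C/n)\psi|y|$. Since $\psi T\le r_1$,

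$$|G|^2\le(1+C/n)\,r_1\psi(s,z),\qquad |G|\le Cr_1/|y|\le Cr_1|s|/|z|. \tag{2.11}$$

In particular $\delta$ has finite risk.

*The mean of $G$.* Fix $z\ne0$. Lemma 2.3(a) gives

$$s^\alpha\phi\,|K_\alpha z|\le C\psi|y|\le Cr_1|s|/|z|.$$

So (2.10) applies to every term of (2.4) with $K_\alpha z\ne0$. Adding these terms,

$$E[G\mid z]=E\phi(s^*,z)\sum_\alpha\sigma^\alpha K_\alpha z=H_\sigma(z)\,\Sigma^{-1}z. \tag{2.12}$$

The mean direction of shrinkage is thus exactly the one used when $\Sigma$ is known.

By (2.11) and (2.12), $H_\sigma(z)\le C_\sigma/|z|^2$. Also $H_\sigma$ is a positive mixture of functions $h(|Bz|^2)$, with $B=w(s^*)^{1/2}\Sigma(s^*)^{-1}$. Since $E(|\varepsilon|/|z|)<\infty$, Fubini's theorem and Lemma 2.2 give $E(z-\theta)'G\ge\kappa EH_\sigma(z)$. Therefore, provided $b<\infty$,

$$\Delta\ge(2\kappa-br_1)\,EH_\sigma(z). \tag{2.13}$$

*The size of $b$.* By (2.9),

$$H_\sigma(z)\ge e^{-C/n}\psi(\sigma,z). \tag{2.14}$$

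It remains to bound $E\psi(s,z)$ without using negative moments of $X$. For $x\in(0,\infty)^k$,

$$y(\sigma)=\sum_ix_iP_i(\sigma)\,y(\sigma x).$$

Hence $T(\sigma)\le C\langle x\rangle^2T(\sigma x)$. Also $w(\sigma x)\le\langle x\rangle w(\sigma)$.

By (2.2), the function $\Psi(w,T)=wh(wT)$ is nondecreasing in $w$ and nonincreasing in $T$. It satisfies $\Psi(aw,T/a')\le aa'\Psi(w,T)$ for $a,a'\ge1$. It follows that

$$f(x):=\psi(\sigma x,z)/\psi(\sigma,z)\le C\langle x\rangle^3.$$

By regularity, $f$ has uniformly bounded first and second derivatives near $\mathbf 1=(1,\dots,1)$. Combining the local and global bounds, for all $x$,

$$f(x)\le1+\nabla f(\mathbf 1)'(x-\mathbf 1)+C\big(|x-\mathbf 1|^2+|x-\mathbf 1|^3\big).$$

Now $EX=\mathbf 1$, and the second and third moments of $|X-\mathbf 1|$ are $O(1/n)$. So $E\psi(s,z)\le(1+C/n)\psi(\sigma,z)$. With (2.11) and (2.14), this gives $b\le1+C/n$. Positivity of $b$ follows from (2.12). Inequalities (2.13) and (2.14) now give minimaxity under (2.6), and (2.7).

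*Necessity.* Let $v$ and $r$ be constant. The inequality of Lemma 2.2 with $K=\Sigma^{-1}$ is then an equality. So $\Delta=E\Lambda(z)$, where

$$\Lambda(z)=2\kappa H_\sigma(z)-E[|G|^2\mid z].$$

This function is homogeneous of degree $-2$. By (2.11), (2.12) and dominated convergence, it is continuous off the origin. Take $\theta=tx$ with $x\ne0$. The region $|z|<t|x|/2$ contributes $o(t^{-2})$ to $E|z|^{-2}$, so $t^2\Delta\to\Lambda(x)$ as $t\to\infty$. If $br_1>2\kappa$, then $\Lambda(x)<0$ for some $\sigma$ and $x$. Q.E.D.

PROOF OF THEOREM 2.3. *Sufficiency.* Assume (R). Case (iii) follows from Theorem 2.2 with $r$ a small constant.

In case (iv), write $\Sigma(\sigma)=\tau^2(\sigma)\Sigma_0$ on $\overline\Gamma$, with $\tau^2$ linear. Let $\sigma^\circ$ be the sum of those columns $u_j$ for which $\tau^2(u_j)=0$. Then $\Sigma(\sigma^\circ)=0$, so (R) forces $\sigma_i^\circ=0$ for some $i$. Thus $U_{ij}>0$ only if $\tau^2(u_j)>0$, and so $\sigma_i\le C\tau^2(\sigma)$ on $\Gamma$. Theorem 2.1 applies with $w=s_i$.

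For cases (i) and (ii), let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma(\sigma)$, and let $e_j$ be their $j$th elementary symmetric function. Put $m(s)=(\sum_i s_i^{-1})^{-1}$. We first show that

$$\lambda_3\ge c\,m(\sigma)\quad\text{on }\Gamma. \tag{2.15}$$

Let $\sigma=U\gamma$. For each $i$, choose $j$ to maximize $U_{ij}\gamma_j$, and let $J$ be the set of chosen indices. Then $\gamma_j\ge c\,m(\sigma)$ for $j\in J$, and $u_J=\sum_{j\in J}u_j$ has positive coordinates. The matrix $\Sigma(\sigma)-c\,m(\sigma)\Sigma(u_J)$ is nonnegative definite, and $\Sigma(u_J)$ has rank at least three. There are finitely many sets $J$, so (2.15) follows.

In place of the adjugate we use the quadratic matrix polynomial known as the second Newton transformation,

$$K(\sigma)=e_2I-e_1\Sigma+\Sigma^2=\sum_{|\alpha|=2}\sigma^\alpha K_\alpha .$$

Its $j$th eigenvalue is the second elementary symmetric function of the eigenvalues other than $\lambda_j$. On $\Gamma$, therefore, $\|K\|\le e_2$, the eigenvalues of $\Sigma K$ lie in $[0,e_3]$, and $\operatorname{tr}\Sigma K=3e_3$. For $g(z)=Kz/|z|^2$ this gives

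$$\operatorname{tr}(\Sigma\nabla g)=\frac{\operatorname{tr}\Sigma K}{|z|^2}-\frac{2z'\Sigma Kz}{|z|^4}\ge\frac{e_3}{|z|^2}. \tag{2.16}$$

Take $N=2$. Let $\nu(s)$ be the sum of the monomials $s^\alpha$ with $K_\alpha\ne0$, and let $|s|_1=\sum s_i$. Define

$$\phi=m/\nu\ \text{ in case (i)},\qquad \phi=m^3/|s|_1^4\ \text{ in case (ii)},\qquad M(s)=\sum_\alpha s^\alpha(L_\alpha\phi)(s)K_\alpha .$$

Both choices of $\phi$ are regular, and $s^\alpha\phi\le m(s)\le|s|_1$ whenever $K_\alpha\ne0$. By Lemma 2.1,

$$EM=\rho K(\sigma),\qquad \rho=E\phi(s^*)\ge c\,\phi(\sigma).$$

We claim that there is a finite $b_1$ with

$$E\|M\|^2\le b_1\rho\,e_3\quad\text{on }\Gamma. \tag{2.17}$$

*Case (i).* First, $\nu(\sigma)\le Ce_2$ on $\Gamma$. This is clear for $k=1$. For $k=2$, both sides are homogeneous of degree two, so it suffices to consider $|\sigma|_1=1$. Away from the axes, the bound follows from (R) and compactness. If $(1,0)\in\overline\Gamma$, then $(1,t)\in\Gamma$ for all small $t>0$. The nonzero term of lowest order in the polynomial $K(1,t)$ then dominates, so

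$$\nu(1,t)\le C\|K(1,t)\|\le Ce_2 .$$

The other axis is treated in the same way.

Next, $e_3\ge\lambda_1\lambda_2\lambda_3\ge c\,e_2\lambda_3$. With (2.15), this gives $\rho e_3\ge c\,m(\sigma)^2$. On the other hand, $\|M\|\le Cm(s)\le C\langle X\rangle m(\sigma)$. This proves (2.17).

*Case (ii).* Let $\sigma_i$ be the largest coordinate of $\sigma$. Then

$$\|M\|^2\le C\,\frac{m(s)^6}{|s|_1^4}\le C\,\frac{m(\sigma)^6}{|\sigma|_1^4}\cdot\frac{\langle X\rangle^6}{X_i^4}.$$

The last ratio is integrable because $n_i>8$. By (2.15), $e_3\ge\lambda_3^3\ge c\,m(\sigma)^3$. Hence $\rho e_3\ge c\,m(\sigma)^6/|\sigma|_1^4$, which proves (2.17).

In either case take $\delta=z-aM(s)z/|z|^2$. It is scale equivariant, since $M$ is homogeneous of degree one. Lemma 2.2, (2.16) and (2.17) give

$$\Delta\ge a\rho e_3\Big(\frac{2\kappa}{p-2}-ab_1\Big)E|z|^{-2}.$$

This is positive for $0<a<2\kappa/\{(p-2)b_1\}$.

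*Necessity.* Suppose that $\sigma^\circ\in\overline\Gamma$ has positive coordinates and that $q=\operatorname{rank}\Sigma(\sigma^\circ)\le2$. Let $z+g(z,s)$ have risk nowhere larger than that of $z$. We show that $g=0$ almost everywhere. This suffices, because $(z,s)$ has a density at every parameter point.

Integrate the risk inequality over $\theta$ against a continuous integrable function $W\ge0$. For $\sigma\in\Gamma$ this gives

$$E\int|g(x,s)+\Sigma^{1/2}\varepsilon|^2\,W(x-\Sigma^{1/2}\varepsilon)\,dx\le E|\Sigma^{1/2}\varepsilon|^2\int W. \tag{2.18}$$

Both $\Sigma^{1/2}$ and the density of $s$ are continuous in $\sigma$. By Fatou's lemma, (2.18) also holds at $\sigma^\circ$, and we work at that point from now on. The density of $s$ there is positive, so the proof is complete if $q=0$.

Let $q\in\{1,2\}$. Write $\Sigma^{1/2}\varepsilon=B\eta$, where $B$ is $p\times q$ of rank $q$, and $\eta$ is spherically symmetric in $\mathbb R^q$ with $E|\eta|^2<\infty$. Complete $B$ to a nonsingular matrix $(B,B_\perp)$, and use coordinates $x=Bx_1+B_\perp x_2$. On $\mathbb R^q$ define

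$$\omega(x)=(1+|x|^2)^{-(q+1)/2},\qquad \omega_L(x)=\omega(x/L),\qquad V_L(x)=E[\eta\,\omega_L(x-\eta)],\qquad L\ge1.$$

Take $W=\omega_L(x_1)\pi(x_2)$, where $\pi$ is the standard normal density, and put

$$\zeta(x_1)^2=E\int|g|^2\pi(x_2)\,dx_2.$$

Inequality (2.18) shows that $\int\zeta(x)^2E\omega_L(x-\eta)\,dx$ is finite, so the square in (2.18) may be expanded. Since $\nabla\log\omega_L$ is bounded uniformly in $L$, we have $E\omega_L(x-\eta)\ge c\,\omega_L(x)$. It follows that $\int\zeta^2\omega_L<\infty$ and

$$\int\zeta^2\omega_L\le C\int\zeta\,|V_L|. \tag{2.19}$$

We next prove that

$$\sup|V_L|\le C/L,\qquad \int|V_L|^2/\omega_L\le CL^{q-2}. \tag{2.20}$$

The first bound follows from $E\eta=0$ and $|\nabla\omega_L|\le C/L$. For the second, let $\xi$ be uniform on the unit sphere of $\mathbb R^q$, and put $S_a(x)=E[a\xi\,\omega(x-a\xi)]$. Then $V_L(Lx)=L\,ES_{|\eta|/L}(x)$. By Minkowski's inequality it is enough to show that $\int|S_a|^2/\omega\le Ca^4$ for all $a>0$.

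For $a\le1$, this follows from $|S_a|\le Ca^2\omega$, which holds because $E\xi=0$.

For $a>1$, put $\bar\omega(x)=E\omega(x-a\xi)$. If $|x|\ge2a$, then $\bar\omega(x)\le C\omega(x)$. If $|x|<2a$, then $1/\omega(x)\le Ca^{q+1}$ and $\bar\omega(x)\le Ca^{1-q}$. The last bound is trivial for $q=1$. For $q=2$, it holds because a circle has length at most $2\pi t$ inside any disc of radius $t$, so the integrals of $\omega$ along circles are uniformly bounded. Thus $\bar\omega\le Ca^2\omega$ everywhere, and

$$\int|S_a|^2/\omega\le a^2\int\bar\omega^2/\omega\le Ca^4\int\bar\omega=Ca^4\int\omega .$$

This proves (2.20).

By (2.19), (2.20) and the Cauchy–Schwarz inequality, $\int\zeta^2\omega_L\le C$ for all $L$. Since $\omega_L\uparrow1$, we obtain $\zeta\in L^2(\mathbb R^q)$. By (2.20), the functions $|V_L|$ are bounded in $L^2$ and tend to zero uniformly, so they tend to zero weakly in $L^2$. Letting $L\to\infty$ in (2.19) gives $\int\zeta^2=0$. Q.E.D.

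## 3. Other distributions

The class of densities in the next theorem was introduced by Berger (1975), and is also the class used in Section 3 of the Note.

**Theorem 3.1.** *Let $\varepsilon$ have a density $f(|x|^2)$, with $E|\varepsilon|^2<\infty$. Suppose that, for some $c_0>0$,*

$$\bar f(t):=\tfrac12\int_t^\infty f(u)\,du\ge c_0f(t)\quad\text{for all }t>0.$$

*Put $\kappa=(p-2)c_0$. Then the sufficient conditions of Theorems 2.1 and 2.2, inequality (2.7), and all of Theorem 2.3 remain valid.*

PROOF. The function $\bar f$ is nonincreasing, and $\int|x|^{-2}\bar f(|x|^2)\,dx=1/(p-2)$. Anderson's inequality, which holds for every symmetric unimodal density, gives

$$\int|\theta+\Sigma^{1/2}x|^{-2}\bar f(|x|^2)\,dx<\infty.$$

In particular $E|z|^{-2}<\infty$. For $g$ as in Lemma 2.2, the divergence theorem on the balls $|x|\le t$ now yields

$$E(z-\theta)'g(z)=\int\operatorname{tr}(\Sigma\nabla g)(\theta+\Sigma^{1/2}x)\,\bar f(|x|^2)\,dx\ge\mu c_0\,Eh(|Bz|^2).$$

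So Lemma 2.2 holds with the new $\kappa$. Apart from integrability, the sufficiency proofs use the law of $\varepsilon$ only through that lemma. The admissibility proof uses only spherical symmetry, a density and a finite second moment. Q.E.D.

The chi-square assumption and the independence of the $s_i$ can be replaced by a moment condition.

**Theorem 3.2.** *Let $\varepsilon$ be as in Section 2 or Theorem 3.1. Let $s=\sigma X$, where $X$ is independent of $\varepsilon$ and has any known law on $(0,\infty)^k$ with $EX_i^t<\infty$ for all $i$ and all real $t$. Redefine $L_\alpha$ and $s^*$ by (3.1) below.*

*(a) If the $A_i$ are nonnegative definite, then $b<\infty$ for every $h$ satisfying (2.2), smooth or not. The estimator (2.4) is minimax under (2.6), and has $\Delta>0$ everywhere if (2.6) is strict.*

*(b) If $\Gamma$ is given by (2.8) and (R) holds, then $z$ is inadmissible.*

PROOF. For each exponent $\alpha$ in the matrix polynomial being used, let $X^{(\alpha)}$ have density $x^\alpha/EX^\alpha$ relative to the law of $X$. Take these vectors independent. Let $Y$ be their coordinatewise product, and let $Y_\alpha$ be the same product with $X^{(\alpha)}$ omitted. Define

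$$L_\alpha\phi(s)=\frac{E_{Y_\alpha}\phi(sY_\alpha)}{EX^\alpha},\qquad s^*=\sigma Y. \tag{3.1}$$

Then

$$E[s^\alpha L_\alpha\phi(s)]=\sigma^\alpha E\phi(\sigma X^{(\alpha)}Y_\alpha)=\sigma^\alpha E\phi(s^*),$$

which is (2.10).

Under (2.2), the function $\log r(e^x)$ is Lipschitz. With Lemma 2.3(b), this shows that each function $\phi$ or $\psi$ of Section 2 changes by a factor of at most $\prod_i\max(x_i,1/x_i)^C$ when $s$ is replaced by $sx$, uniformly in $z$. This factor is integrable under the laws of $X$, $Y$ and $Y_\alpha$. Hence

$$L_\alpha\phi\le C\phi,\qquad c\,\phi(\sigma)\le E\phi(s^*)\le C\phi(\sigma),\qquad E\psi(s,z)\le C\psi(\sigma,z).$$

For (a), these bounds and Lemma 2.3(a) give $|G|\le C\psi|y|$ and $E[|G|^2\mid z]\le Cr_1H_\sigma(z)$. Then (2.12) and (2.13) follow as before. For (b), the proof of case (ii) of Theorem 2.3 applies, since $\langle X\rangle^6/X_i^4$ is integrable. Q.E.D.

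## 4. Remarks

**Sums of variances.** Let $\tau^2=\sum t_i\sigma_i$ with known $t_i>0$, and let $\Gamma=(0,\infty)^k$, as in the Behrens–Fisher problem. For $w=\sum a_is_i$ with $a_i>0$,

$$\frac{Ew^2}{Ew}=\sum a_i\sigma_i+\frac{2\sum a_i^2\sigma_i^2/n_i}{\sum a_i\sigma_i}\le\sum a_i(1+2/n_i)\sigma_i .$$

Equality is approached along the axes. So the exact constant in Theorem 2.1 is $b_0=\max_i a_i(1+2/n_i)/t_i$.

**Differences of variances.** Let $s_1$ and $s_2$ be the between-group and within-group mean squares in a balanced one-way random effects model with $J$ replicates. Then $\sigma_1=\sigma_e^2+J\tau^2$ and $\sigma_2=\sigma_e^2$. Suppose that $z$ is independent of them and has dispersion $\tau^2B_1+\sigma_e^2B_2$, where $B_1$ and $B_2$ are nonnegative definite with positive definite sum. By Theorem 2.3(i), whatever the degrees of freedom,

$$z\text{ is inadmissible}\iff\operatorname{rank}B_2\ge3 .$$

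The Note's first motivating example is the case $B_2=0$. If $\sigma_e^2$ is unknown and unrestricted, $z$ is therefore admissible there in every dimension. The Note's theorem does not apply, because its $c_1$ and $c_2$ are unbounded functions of $\sigma_e^2/\tau^2$. Any known upper bound on that ratio restores (R), and with it the Stein effect.

**Linear models with several error strata.** Let $Y\sim N(Z\theta,\sum\sigma_i\Pi_i)$, where $Z$ has full column rank $p\ge3$ and the $\Pi_i$ are orthogonal projections with sum $I$. This covers regression with unequal group variances and designs with orthogonal block structure. The least squares estimator satisfies (1.1) with

$$A_i=(Z'Z)^{-1}Z'\Pi_iZ(Z'Z)^{-1},$$

and with $s_i$ the residual mean square in stratum $i$. Theorem 2.2 improves on it as soon as every stratum has one residual degree of freedom.

Suppose instead that the whole error vector is multiplied by $\sqrt v$, with $v$ independent of it and $Ev<\infty$. Conditioning on $v$ replaces $\sigma$ by $v\sigma$. So the normal bound $r_1\le2(p-2)/b$, computed with $\Gamma=(0,\infty)^k$, remains sufficient even when the law of $v$ is unknown.

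**What is not settled.** The constant $b$ is given by the supremum (2.5), not in closed form. I also do not know whether (R) is sufficient outside cases (i)–(iv) of Theorem 2.3.
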